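# Lower Bounds for the Distance Between Unknown Matrices Using Quantized Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Bishnu, Ghosh and Mishra showed that $\widetilde O(n/\sqrt D)$ exact inner products with rows and columns suffice to estimate the Hamming distance $D$ between two unknown $n\times n$ matrices. We ask how far this extends to weaker answers. Our oracle accepts any real vector, but reports only which of $K$ intervals, chosen by the algorithm, contains the inner product. Suppose that both matrices are binary and unknown, that $D=0$ must be distinguished from $D\ge T$, and let $N=n^2/T$.

We prove that a randomized algorithm with $r$ rounds needs $\Omega\big(\sqrt N(1+N^{1/(4r)}/K)\big)$ queries. This is tight up to a factor $O(r)$. With unrestricted rounds the complexity is $\Theta\big(\sqrt N(1+\log N/\log K)\big)$, and for quantum algorithms it is $\Theta\big(N^{1/4}(1+\log N/\log K)\big)$.

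Bishnu, Ghosh and Mishra also asked about an oracle that only tests whether a row or column is orthogonal to a real vector. We answer the quantum version of this question for binary matrices: the complexity is $\Theta(N^{1/4}\log 2N)$. The lower bounds rest on a weighted bound for the sensitivity of threshold functions.

## 1 Introduction

Two large matrices can be compared without reading either of them. Bishnu, Ghosh and Mishra [BGM21] gave an algorithm that estimates the number $D$ of differing entries from $\widetilde O(n/\sqrt D)$ inner products of rows and columns with binary vectors. They also proved that $\Omega(n/\sqrt D)$ inner products are necessary. Their algorithm compares the exact answers given by the two matrices, and it must notice when two long sums differ in a single term.

The oracle was motivated by dot product instructions in hardware, whose results have limited precision. Can the algorithm be improved to work with coarse answers at the same cost? If the oracle only says whether the inner product with a binary vector is zero, then $\Omega(n^2/D)$ queries are needed [BGM21, Theorem 4.2]. That proof breaks down for real vectors. In this paper we prove lower bounds that allow arbitrary real vectors and arbitrary thresholds, and we give algorithms that match them, up to a factor $O(r)$ in the case of $r$ rounds.

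**Notations.** We write $[t]=\{1,\dots,t\}$, and $\log$ has base $2$. A *line* is a row or a column. The matrices $\mathbf A,\mathbf B$ belong to $\{0,1\}^{n\times n}$, and both are unknown. A *mismatch* is a position where they differ. There are $D$ mismatches in all, and $d_\ell$ of them lie in line $\ell$. For $x\in\{-1,1\}^k$, flipping coordinate $i$ gives $x^i$, and $x_U=\prod_{i\in U}x_i$. Expectations over a cube are uniform. The constants in $O,\Omega,\Theta$ are absolute, and $\widetilde O$ hides powers of $\log n$ and of the inverse relative error.

### 1.1 Query oracles, problem statement and our results

**Definition 1.1 (Gap distance).** Let $1\le T\le n^2$ and $N=n^2/T$. The problem $\mathrm{Gap}(n,T)$ is to distinguish $D=0$ from $D\ge T$ with probability at least $2/3$.

This is the problem used for the lower bounds of [BGM21]. Any multiplicative estimate of $D$ solves it.

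**Query oracles.** A query names one of the two matrices, a line $\mathbf z$ of that matrix, and a vector $\mathbf v\in\mathbb R^n$.

- **Quantized Inner Product ($K$-IP), for $K\ge2$:** The query also names a partition of $\mathbb R$ into at most $K$ intervals, which may be single points. The answer is the index of the interval containing $\langle\mathbf z,\mathbf v\rangle$.
- **Real Decision Inner Product (Dec-IP$_{\mathbb R}$)** [BGM21]: The answer says whether $\langle\mathbf z,\mathbf v\rangle=0$.

The case $K=2$ is a threshold query. The case $K=2^b$ covers every monotone rounding of the exact inner product to $b$ bits. On binary matrices, $K=n+1$ covers the exact oracle of [BGM21].

An algorithm has *$r$ rounds* if it submits its queries in $r$ batches, each chosen from the answers to earlier batches. A *quantum* algorithm may query in superposition, and the answer is XORed into a register. Only finitely many queries are distinct on binary matrices, so all registers may be taken to be finite. Query complexity refers to the worst case number of queries.

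**Our results.** The first result is a trade-off among precision, rounds and queries.

**Theorem 1.2 (Bounded number of rounds).** *For all $K\ge2$ and $r\ge1$, every randomized $r$-round algorithm for $\mathrm{Gap}(n,T)$ makes*
$$\Omega\left(\sqrt N\left(1+\frac{N^{1/(4r)}}{K}\right)\right)$$
*$K$-IP queries. Some $r$-round algorithm makes at most $O(r)$ times this many.*

For constant $K$ and $r$ the complexity is therefore $\Theta(N^{1/2+1/(4r)})$, and every additional round saves a power of $N$. To reach $\sqrt N\,\mathrm{polylog}\,N$ queries with $b$-bit answers, an algorithm must have $r\,(b+O(\log\log N))\ge\frac14\log N$. Even unlimited adaptivity does not remove the cost of rounding.

**Theorem 1.3 (Unrestricted number of rounds).** *The randomized $K$-IP query complexity of $\mathrm{Gap}(n,T)$ is $\Theta\big(\sqrt N(1+\log N/\log K)\big)$.*

Quantum queries take the square root of the factor $\sqrt N$, but leave the cost of rounding unchanged.

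**Theorem 1.4 (Quantum algorithms).** *The quantum query complexity of $\mathrm{Gap}(n,T)$ is*

1. *$\Theta\big(N^{1/4}(1+\log N/\log K)\big)$ with $K$-IP queries;*
2. *$\Theta(N^{1/4}\log 2N)$ with Dec-IP$_{\mathbb R}$ queries.*

The quantum upper bounds extend to estimating $D$ without a guess $T$ (Theorem 3.1). This settles, for quantum algorithms, binary matrices and constant relative error, the open problem in [BGM21, Section 5]. We do not claim to settle its classical version.

| | $K$-IP, $r$ rounds | $K$-IP, any number of rounds | $K$-IP, quantum | Dec-IP$_{\mathbb R}$, quantum |
|---|---|---|---|---|
| Lower bound | $\sqrt N\big(1+\frac{N^{1/(4r)}}K\big)$ | $\sqrt N\big(1+\frac{\log N}{\log K}\big)$ | $N^{1/4}\big(1+\frac{\log N}{\log K}\big)$ | $N^{1/4}\log 2N$ |
| Upper bound | $r$ times the above | same | same | same |

*Table 1: Our bounds for $\mathrm{Gap}(n,T)$ on two unknown binary matrices, up to constant factors.*

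**Remark 1.** The lower bounds do not follow just from the answers being short. If $D\ge T$, at least $\sqrt T$ lines contain a mismatch. So $O(\sqrt N)$ one-bit answers in one round would suffice if the bit were the *parity* of the inner product with a random binary vector. It also matters that both matrices are unknown, since one threshold query tests whether a line equals a known binary vector.

**Remark 2.** Some restriction on the entries is unavoidable for Dec-IP$_{\mathbb R}$. This oracle gives the same answers on a matrix and on twice that matrix.

### 1.2 Related work

To our knowledge, the best earlier lower bound for the problems above is the randomized bound $\Omega(\sqrt N)$ of [BGM21, Theorem 4.1]. Other linear algebraic oracles with exact answers are studied in [SWYZ19, RWZ20]. The benefit of adaptive thresholds is well known in one-bit compressed sensing [BFNPW17].

O'Neil [ON71] bounded the number of edges of the cube cut by a hyperplane. Kane [Kan14] bounded the average sensitivity of an intersection of halfspaces through correlations with signed sums of coordinates. Lemma 4.2 is a weighted form of this type of argument. Lemma 4.4 extends the noise sensitivity theorem of Peres [Per04] to a threshold function multiplied by a low degree polynomial, and uses his random partition.

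Our quantum lower bound is an adversary argument in the sense of [HLS07]. Adversary matrices that are diagonal in the Fourier basis were used for subcube queries by Cornelissen et al. [CMPRS25]. The logarithm resembles the lower bound for ordered search [HNS02], but our algorithms may use a different linear form in every query. Krivcenko, Nguyen and de Wolf [KNW26] study the different setting in which the threshold function is the hidden object.

Our quantum algorithm uses an edge counting estimator of Eden, Ron and Seshadhri [ERS19]. Its quantum speed-up in the usual graph query model is due to Hamoudi and Magniez [HM19]. Iwama et al. [INRT12] found $k$ counterfeit coins with $O(k^{1/4})$ quantum weighings by reducing the task to finding a balanced partition. We use that reduction to read a line. We reach the partition through a chain of states on growing subsets, an idea used in search with wildcards [AM14].

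**Organization of the paper.** Sections 2 and 3 contain the randomized and quantum algorithms. Section 4, the main part of the paper, proves the three lower bounds and can be read independently. Appendix A shows how to read a line with zero tests.

## 2 Randomized algorithms for the gap distance

This section proves the upper bounds of Theorems 1.2 and 1.3. We begin with a form of the counting argument behind [BGM21].

**Observation 2.1 (Many lines contain mismatches).** *If $D\ge T>0$, then $\sum_\ell\min\{d_\ell,\sqrt T\}\ge T/2$, where the sum is over all $2n$ lines.*

*Proof.* This is clear if at least $\sqrt T/2$ lines have $d_\ell>\sqrt T$. Otherwise fewer than $T/4$ mismatches lie in two such lines. Every other mismatch is counted by a line with $d_\ell\le\sqrt T$. ∎

**One trial.** Let $p=1/(4\sqrt T)$ and $W=\lfloor N^{1/4}\rfloor+2$. Choose a uniformly random line $\ell$, and let $\mathbf a,\mathbf b$ be its contents in the two matrices. Choose $\mathbf v$ with independent coordinates, equal to $1$ and to $-1$ with probability $p/2$ each, and to $0$ otherwise. Find $\langle\mathbf a,\mathbf v\rangle$ and $\langle\mathbf b,\mathbf v\rangle$, both clipped to $[-W,W]$. The trial succeeds if the clipped values differ.

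**Correctness.** No trial succeeds if $D=0$. Suppose that $D\ge T$. Fix $\ell$ and a set $J$ of $\min\{d_\ell,\lceil\sqrt T\rceil\}$ mismatches in it, so that $p|J|\le1/2$.

First expose the coordinates of $\mathbf v$ outside $J$. Their contribution to $\langle\mathbf a,\mathbf v\rangle$ has mean zero and variance at most $\sqrt N/4$. It therefore has absolute value at most $W-2$ with probability at least $3/4$.

If their contribution to $\langle\mathbf a-\mathbf b,\mathbf v\rangle$ is nonzero, the trial then succeeds whenever $\mathbf v$ vanishes on $J$. If it is zero, the trial succeeds whenever $\mathbf v$ has exactly one nonzero coordinate in $J$. Each of these events has probability at least $p|J|/2$. Averaging over $\ell$ with Observation 2.1, a trial succeeds with probability at least $3/(128\sqrt N)$. Hence $\lceil100\sqrt N\rceil$ independent trials, run in parallel, solve the problem.

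**Query complexity.** A clipped value is one of $2W+1=O(N^{1/4})$ integers. With $u$ queries we can compare it with $u(K-1)$ thresholds in one round. A search that splits the candidates into $\lceil(2W+1)^{1/r}\rceil$ groups per round finishes in $r$ rounds, and makes $O(1+N^{1/(4r)}/K)$ queries in each. This gives the upper bound of Theorem 1.2. Taking $r=\lceil\log(2W+1)/\log K\rceil$ gives the upper bound of Theorem 1.3.

## 3 Quantum algorithms for the matrix distance

We prove the upper bounds of Theorem 1.4 together with the following extension.

**Theorem 3.1 (Estimating the distance).** *There is a quantum algorithm that takes $\epsilon\in(0,1)$ and behaves as follows on binary matrices. If $D=0$, it outputs $0$. Otherwise let $N_0=n^2/D$. With probability at least $2/3$, it outputs a $(1\pm\epsilon)$-approximation to $D$ after*
$$O\left(\frac{N_0^{1/4}}{\epsilon}\left(1+\frac{\log(N_0/\epsilon)}{\log K}\right)\right)$$
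*$K$-IP queries. The same holds for Dec-IP$_{\mathbb R}$, with $K=2$ in the bound.*

### 3.1 Technical preliminaries

**Lemma 3.2 (Reading part of a line).** *Any $k$ specified entries of a binary line can be read with certainty by $R(k)$ quantum queries. Here $R(k)=O(1+\log k/\log K)$ for $K$-IP, and $R(k)=O(\log 2k)$ for Dec-IP$_{\mathbb R}$.*

The proof is in Appendix A. We also use two published tools. In both, a *use* of a circuit is a controlled application of the circuit or of its inverse.

**Proposition 3.3 (Amplitude amplification [BHMT02]).** *Suppose a circuit succeeds with unknown probability $\mu$. Given $\mu_0\in(0,1]$, a procedure with $O(1/\sqrt{\mu_0})$ uses finds a successful outcome with probability at least $0.99$ if $\mu\ge\mu_0$. For every $\mu$, it does so with probability $O(\mu/\mu_0)$.*

The last assertion holds because $j$ iterations multiply the success probability by at most $(2j+1)^2$.

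**Proposition 3.4 (Mean estimation [KO23, Theorem 1.1]).** *Suppose a circuit generates a real random variable with standard deviation $\sigma$. Then $O(t)$ uses suffice to estimate its mean within $\sigma/t$ with probability at least $0.99$.*

### 3.2 Proof of the upper bounds

**The gap problem.** Choose a random line and $s=\lceil\sqrt N\rceil$ random positions in it, with replacement. Read these positions in both matrices, and succeed if one is a mismatch. For line $\ell$ the success probability is $1-(1-d_\ell/n)^s$. This lies between $\frac12\min\{1,d_\ell/\sqrt T\}$ and $sd_\ell/n$. By Observation 2.1, the overall success probability $\mu$ satisfies
$$\mu\ge\frac1{8\sqrt N}\ \text{ if }D\ge T,\qquad\qquad \mu\le\frac{2D}{T\sqrt N}\ \text{ always}.$$
Apply Proposition 3.3 with $\mu_0=1/(8\sqrt N)$. The resulting test makes $O(N^{1/4}R(s))$ queries. It finds a mismatch with probability at least $0.99$ if $D\ge T$, and with probability $O(D/T)$ in every case. This proves the upper bounds of Theorem 1.4.

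**Finding the scale of $D$.** Run the test for $N=1,2,4,\dots$ until it finds a mismatch. Output $0$ if it fails at a value $N\ge n^2$. Suppose $D>0$. The test at $N$ succeeds with probability $O(N/N_0)$. Summing a geometric series, with probability at least $0.98$ we stop at a value $N\in[cN_0,2N_0]$, for an absolute constant $c>0$. The costs also sum geometrically. We now know a number $N_1=N/c$ with $N_0\le N_1=O(N_0)$.

**Reducing the dimension.** Choose $k=\lceil1800N_1/\epsilon^2\rceil$ rows and $k$ columns, independently and with replacement. Let $D'$ be the number of mismatches in the resulting $k\times k$ matrices, and put $\delta=D/n^2$. Two cells are independent unless they share a row or a column of the sample. Hence $D'/k^2$ has mean $\delta$ and variance at most $2\delta/k$. By Chebyshev's inequality, $D'=(1\pm\epsilon/3)\delta k^2$ with probability at least $0.99$.

**Estimating $D'$.** View the sampled mismatches as the edges of a bipartite graph on the $2k$ sampled lines. Order the vertices by degree, breaking ties by index. Following [ERS19], choose a uniform vertex $u$ and a uniform neighbour $w$ of $u$. Put $Y=2k\deg(u)$ if $w$ comes after $u$. Put $Y=0$ otherwise, and also when $u$ is isolated.

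Each vertex has at most $\sqrt{2D'}$ later neighbours, since these have degree at least its own. Therefore
$$\mathbb EY=D',\qquad \mathbb EY^2\le2k\cdot 2D'\cdot\sqrt{2D'}=O\big(\sqrt{N_1}\big)\,D'^2 .$$
One sample of $Y$ costs $O(R(k))$ queries. By Proposition 3.4, $O(N_1^{1/4}/\epsilon)$ uses estimate $D'$ within a factor $1\pm\epsilon/3$. We output this estimate multiplied by $n^2/k^2$, which proves Theorem 3.1. ∎

## 4 Lower bound results

All three lower bounds use the same inputs.

**Description of matrices $\mathbf A$ and $\mathbf B$.** Let $m=\lfloor n/\lceil\sqrt T\rceil\rfloor$, so that $\sqrt N/4\le m\le\sqrt N$. For $X\in\{-1,1\}^{m\times m}$, form a binary matrix $\mathbf M(X)$ as follows. Replace each entry $X_e$ by a $\lceil\sqrt T\rceil\times\lceil\sqrt T\rceil$ block with constant value $(1+X_e)/2$, and pad with zeros to size $n\times n$. The inputs are

1. the *equal* pairs $(\mathbf M(X),\mathbf M(X))$, which have $D=0$;
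2. the *unequal* pairs $(\mathbf M(X),\mathbf M(X^e))$ for $e\in[m]^2$, which have $T\le D\le4T$.

**Definition 4.1 (Step functions).** A function $g$ on $\{-1,1\}^k$ is a *$K$-step function* if $g(x)=h(\langle w,x\rangle)$, where $w\in\mathbb R^k$ and $h$ is constant on each part of a partition of $\mathbb R$ into at most $K$ intervals. Its sensitivity at $x$ is $s_g(x)=|\{i:g(x^i)\ne g(x)\}|$.

The answer to a $K$-IP query to $\mathbf M(X)$ is a $K$-step function of one line of $X$. The answer to a Dec-IP$_{\mathbb R}$ query is a $3$-step function of one line. Fixing some of the variables preserves these properties.

The next lemma says that a weight can concentrate on the sensitive points of $g$ in only two ways. Either it biases a signed sum of the coordinates, or it has a large boundary itself.

**Lemma 4.2 (Weighted sensitivity).** *Let $g(x)=h(\langle w,x\rangle)$ be a $K$-step function on $\{-1,1\}^k$. Choose $\sigma_i\in\{-1,1\}$ with $\sigma_iw_i\ge0$, and let $\Lambda(x)=\sum_i\sigma_ix_i$. For every function $\rho\ge0$,*
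$$\mathbb E[\rho\, s_g]\le K\Big(\mathbb E\big[\rho\,|\Lambda|\big]+\frac12\sum_{i=1}^k\mathbb E\,|\rho(x^i)-\rho(x)|\Big).$$
*In particular, $\mathbb E s_g\le K\sqrt k$.*

*Proof.* For each boundary between consecutive intervals, let $u(x)$ be $1/2$ if $\langle w,x\rangle$ lies in an interval to its right, and $-1/2$ otherwise. Then $s_g$ is at most the sum of the functions $s_u$, and there are fewer than $K$ of them.

By monotonicity, $|u(x)-u(x^i)|=\sigma_ix_i(u(x)-u(x^i))$. Substituting $x^i$ for $x$ in the second term gives
$$\mathbb E[\rho\,s_u]=\sum_i\mathbb E\big[\sigma_ix_iu(x)(\rho(x)+\rho(x^i))\big]=2\,\mathbb E[u\rho\Lambda]+\sum_i\mathbb E\big[\sigma_ix_iu(x)(\rho(x^i)-\rho(x))\big].$$
Now use $|u|=1/2$. The last assertion is the case $\rho=1$. ∎

**Pivotal entries.** For the two classical bounds, take a randomized algorithm with at most $Q$ queries. Let $X$ and $e$ be uniform and independent. We can fix the random choices of the algorithm so that its outputs on the equal and unequal pairs differ with probability at least $1/3$.

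Let $\tau(X)$ be the transcript of this deterministic algorithm on the equal pair. There are at most $K^Q$ transcripts. Call $e$ *pivotal* for $X$ if $\tau(X^e)\ne\tau(X)$. If $e$ is not pivotal, then $X$ and $X^e$ answer all queries of $\tau(X)$ alike, so the unequal pair also produces $\tau(X)$. Therefore
$$\mathbb E\big[\text{number of pivotal entries}\big]\ge m^2/3. \tag{1}$$
If $e$ is pivotal, the first difference between the two transcripts gives a query $g$ in $\tau(X)$ with $g(X^e)\ne g(X)$. In particular $e$ lies in a queried line, and (1) implies
$$Q\ge m/3. \tag{2}$$

### 4.1 Proof of the lower bound in Theorem 1.2

By (2), it suffices to prove that an $r$-round algorithm has
$$Q\ge\frac{m^{1+1/(2r)}}{192K}. \tag{3}$$
We set aside the few lines that receive many queries. Among the remaining entries, the first round creates $O(KQ/m)\cdot m^{3/2}$ pivotal ones in expectation. Each later round multiplies this bound by $O(KQ/m)$.

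**Heavy lines and free entries.** Put $q=12Q/m$ and $L=qK$. By (2), $L\ge8$. A line is *heavy at round $t$* if it receives more than $q$ queries in rounds $1,\dots,t$. Let $F_t$ be the set of entries lying in no such line. Let $\tau_t(X)$ be the transcript of the first $t$ rounds. Then $F_t\subseteq F_{t-1}$, and $F_t$ is determined by $\tau_{t-1}(X)$. Define
$$I_t=\mathbb E\,\big|\{e\in F_t:\tau_t(X^e)\ne\tau_t(X)\}\big| .$$
We have $I_0=0$. At most $m/12$ lines are ever heavy, so (1) gives
$$I_r\ge m^2/4. \tag{4}$$

**The effect of one round.** Fix $t\ge1$. A *cell* $C$ is a nonempty set of matrices $X$ obtained by fixing $\tau_{t-1}(X)$ and all entries outside the corresponding set $F=F_t$. The cells partition the cube. We regard $C$ as a subset of $\{-1,1\}^F$ and write $\mu(C)$ for its density there. For each line $\ell$, let
$$a_\ell(C)=\max_{\sigma\in\{-1,1\}^{\ell\cap F}}\mathbb E\Big[\,\Big|\sum_{e\in\ell\cap F}\sigma_eX_e\Big|\ \Big|\ C\Big],\qquad b_\ell(C)=\sum_{e\in\ell\cap F}\Pr[X^e\notin C\mid C].$$
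For $X\in C$ and $e\in F$, the event $X^e\notin C$ means exactly that $\tau_{t-1}(X^e)\ne\tau_{t-1}(X)$. Each entry lies in two lines, and $F_t\subseteq F_{t-1}$. Thus $\mathbb E\sum_\ell b_\ell(C)\le2I_{t-1}$.

The queries of round $t$ are fixed on $C$. Those on heavy lines do not depend on entries of $F$. For a query $g$ on any other line $\ell$, apply Lemma 4.2 in the variables $\ell\cap F$, with $\rho$ the indicator of $C$. Average over the other variables of $F$ and divide by $\mu(C)$. This gives
$$\mathbb E\big[\,|\{e\in F:g(X^e)\ne g(X)\}|\ \big|\ C\big]\le K\big(a_\ell(C)+b_\ell(C)\big).$$
Such a line receives at most $q$ queries. An entry counted in $I_t$ is either counted in $I_{t-1}$ or changes the answer to a query of round $t$. Hence
$$I_t\le(1+2L)I_{t-1}+L\cdot\mathbb E\sum_\ell a_\ell(C). \tag{5}$$

**Bounding the signed sums.** Fix $C$. For each row take the signs attaining $a_\ell(C)$, and let $Z$ be the sum over rows of the absolute values of the signed sums. Under the uniform distribution on $\{-1,1\}^F$ the rows are independent. So $\mathbb Ee^{\lambda Z}\le2^me^{\lambda^2m^2/2}$ for all $\lambda>0$. By Jensen's inequality,
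$$\lambda\,\mathbb E[Z\mid C]\le\ln\frac1{\mu(C)}+m+\frac{\lambda^2m^2}2 .$$
Optimizing $\lambda$, and arguing in the same way for columns, we get
$$\sum_\ell a_\ell(C)\le3m\sqrt{m+\ln(1/\mu(C))}. \tag{6}$$

For $t=1$ we have $\mu(C)=1$, so the right side is $3m^{3/2}$. In general $\Pr[C]/\mu(C)=2^{|F|-m^2}$, and each value of $\tau_{t-1}$ gives at most $2^{m^2-|F|}$ cells. Hence $\mathbb E[1/\mu(C)]\le K^Q$. By concavity, the expectation of (6) is at most
$$3m\sqrt{m+Q\ln K}=3m^{3/2}\sqrt{1+(q\ln K)/12}\le3Lm^{3/2}.$$

**Solving the recurrence.** Substituting in (5) gives $I_1\le3Lm^{3/2}$, and $I_t\le3LI_{t-1}+3L^2m^{3/2}$ for $t\ge2$. By induction, $I_t\le(4L)^tm^{3/2}$. Now (4) yields $(4L)^r\ge\sqrt m/4$, so $L\ge m^{1/(2r)}/16$. Since $L=12QK/m$, this is (3). ∎

### 4.2 Proof of the lower bound in Theorem 1.3

By (2), we may assume that $m$ exceeds a large absolute constant and that $K\le m^{1/8}$. Suppose, for a contradiction, that $Q\log K\le(m\log m)/100$.

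Fix a transcript $\tau$. Call a line *light* if it receives at most $\log m$ queries in $\tau$. At most $m/100$ lines are not light. For a light line $\ell$, define
$$Z_{\tau,\ell}=\Big\{x\in\{-1,1\}^m:\ \sum_{g}s_g(x)\ge m/100\Big\},$$
where the sum is over the queries of $\tau$ on $\ell$. By Lemma 4.2 and Markov's inequality, this set has density at most $100K\log m/\sqrt m\le m^{-1/4}$.

Say that a light line $\ell$ is *$\tau$-exposed* in $X$ if its content belongs to $Z_{\tau,\ell}$. Take $X$ uniform, without conditioning on its transcript. Its rows are independent, so the probability that at least $m/20$ rows are $\tau$-exposed is at most $2^mm^{-m/80}$. The same holds for columns.

There are at most $K^Q\le m^{m/100}$ transcripts. By a union bound, fewer than $m/10$ lines are $\tau(X)$-exposed in $X$, except with probability $2^{m+1}m^{-m/400}\le1/10$.

Every pivotal entry changes the answer to some query of $\tau(X)$. The queries on a light line that is not exposed account for at most $m/100$ such entries. Those on any other line account for at most $m$. Outside the exceptional event, the number of pivotal entries is thus at most
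$$2m\cdot\frac m{100}+m\Big(\frac m{100}+\frac m{10}\Big)=0.13\,m^2 .$$
Its expectation is at most $0.23\,m^2$, which contradicts (1). ∎

### 4.3 Technical preliminaries for the quantum lower bound

A quantum algorithm has no transcript. We follow instead the Fourier degree of its state, as a function of the input. The next three lemmas express that one query moves little weight to degrees that are larger by much more than a factor $K^2$.

For $\phi:\{-1,1\}^k\to\mathbb C$, write $\phi=\sum_U\widehat\phi(U)x_U$ and $\|\phi\|^2=\mathbb E|\phi|^2$. Let $\Pi_{\le d}$ and $\Pi_{\ge d}$ project onto the monomials of degree at most $d$ and at least $d$. We identify a function $g$ with the operator of multiplication by $g$, and write $[P,P']=PP'-P'P$.

**Lemma 4.3 (Sensitivity under a low degree weight).** *If $g$ is a $K$-step function on $\{-1,1\}^k$ and $\phi$ has degree at most $d$, then*
$$\mathbb E\big[|\phi|^2s_g\big]\le4K\sqrt{k(d+1)}\,\|\phi\|^2 .$$

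*Proof.* Assume $\|\phi\|=1$ and apply Lemma 4.2 with $\rho=|\phi|^2$. Write $\phi^i(x)=\phi(x^i)$. Since $\sum_i\|\phi^i-\phi\|^2\le4d$, the Cauchy–Schwarz inequality gives
$$\frac12\sum_i\mathbb E\,\big||\phi^i|^2-|\phi|^2\big|\le\sum_i\|\phi^i-\phi\|\le2\sqrt{kd}.$$

Multiplication by $\Lambda$ is the sum of an operator that raises the degree by one and its adjoint. In the monomial basis, the block from degree $j$ to degree $j+1$ has $k-j$ entries $\pm1$ in each column and $j+1$ in each row, and is otherwise zero. Its norm is at most $\sqrt{k(j+1)}$. Therefore $\mathbb E[\rho|\Lambda|]\le\|\Lambda\phi\|\le2\sqrt{k(d+1)}$. ∎

**Lemma 4.4 (Growth of the degree).** *Let $g$ be a $K$-step function with values $\pm1$. For integers $d\ge0$ and $M\ge2$,*
$$\|\Pi_{\ge M}\,g\,\Pi_{\le d}\|\le6\left(\frac{K^2(d+1)}M\right)^{1/4}.$$

*Proof.* We may assume $d+1\le M$. Let $\phi$ have degree at most $d$ and norm $1$. Choose $x\in\{-1,1\}^k$, $\pi:[k]\to[M]$, $z\in\{-1,1\}^M$ and $a\in[M]$ uniformly and independently. Put $y_i=x_iz_{\pi(i)}$, and define $y'$ in the same way from $z^a$. Then $y$ is uniform, and $y'$ is obtained from $y$ by flipping each coordinate independently with probability $1/M$.

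For fixed $x$ and $\pi$, the function $\phi(y)$ has degree at most $d$ in $z$, and $g(y)$ is a $K$-step function of $z$. Apply Lemma 4.3 in these $M$ variables and average over $x$ and $\pi$:
$$\mathbb E\big[|\phi(y)|^2\,\mathbf 1_{g(y)\ne g(y')}\big]\le4K\sqrt{(d+1)/M}.$$

Every function $\psi$ satisfies
$$\mathbb E|\psi(y)-\psi(y')|^2=2\sum_U\big(1-(1-2/M)^{|U|}\big)|\widehat\psi(U)|^2 .$$
This quantity is at least $\|\Pi_{\ge M}\psi\|^2$, and for $\psi=\phi$ it is at most $4d/M$. For $\psi=g\phi$ we have
$$\psi(y)-\psi(y')=(g(y)-g(y'))\,\phi(y)+g(y')\,(\phi(y)-\phi(y')).$$
It follows that
$$\|\Pi_{\ge M}\,g\phi\|^2\le32K\sqrt{(d+1)/M}+8d/M\le36K\sqrt{(d+1)/M}.\qquad∎$$

**Lemma 4.5 (Logarithmic functions of the degree).** *Let $f$ be a real function with $|f(d)-f(d')|\le\big|\ln\frac{1+d}{1+d'}\big|$ for all integers $d,d'\ge0$. Let $G$ be the operator $x_U\mapsto f(|U|)x_U$. Then $\|[G,g]\|=O(\log K)$ for every $K$-step function $g$ with values $\pm1$.*

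*Proof.* Let $B=K^4$. For $a\ge0$, let $\Pi_a$ project onto the degrees $d$ with $B^a\le d+1<B^{a+1}$. Put $f_a=f(B^a-1)$ and $G_0=\sum_af_a\Pi_a$. Then $\|G-G_0\|\le\ln B$, and
$$[G_0,g]=\sum_{u\ne0}\ \sum_a(f_{a+u}-f_a)\,\Pi_{a+u}\,g\,\Pi_a .$$

For $u\ge2$, Lemma 4.4 with $M=B^{a+u}-1$ gives
$$\|\Pi_{a+u}\,g\,\Pi_a\|\le6\big(2K^2B^{1-u}\big)^{1/4}\le21\cdot2^{-u}.$$
The bound $21\cdot2^{-|u|}$ is trivial for $u=1$, and follows for negative $u$ by taking adjoints.

For fixed $u$, the terms of the inner sum have mutually orthogonal domains and ranges. The norm of that sum is thus the largest norm of a term. Since $|f_{a+u}-f_a|\le|u|\ln B$, we obtain
$$\|[G,g]\|\le2\ln B+21\ln B\sum_{u\ne0}|u|2^{-|u|}=O(\log K).\qquad∎$$

### 4.4 Proof of the lower bounds in Theorem 1.4

We use only that each answer is a $K$-step function of one line of $X$. So the case $K=3$ covers Dec-IP$_{\mathbb R}$.

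**The progress measure.** Consider a quantum algorithm with $Q$ queries, with all measurements deferred to the end. Let $\psi_t(X)$ and $\psi_t^e(X)$ be its states after $t$ queries on the equal and unequal pairs. We view them as unit vectors in the space of state-valued functions of $X$, with inner product $\mathbb E_X\langle\cdot,\cdot\rangle$.

For each $e\in[m]^2$, let $\Gamma_e$ be an operator on scalar functions of $X$ that has norm at most $1$ and fixes the constants. It acts on state-valued functions coordinate by coordinate. Define
$$P_t=\frac1{m^2}\sum_e\langle\psi_t^e,\Gamma_e\psi_t\rangle .$$
The initial state does not depend on the input, so $P_0=1$. Unitaries that do not depend on the input commute with $\Gamma_e$, and leave $P_t$ unchanged.

Let $\Pi$ be the projection onto the output "$D\ge T$". It also commutes with $\Gamma_e$. Correctness gives $\|\Pi\psi_Q\|^2\le1/3$ and $\|\Pi^\perp\psi_Q^e\|^2\le1/3$. Hence
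$$|\langle\psi^e_Q,\Gamma_e\psi_Q\rangle|\le\|\Pi\psi_Q^e\|\,\|\Pi\psi_Q\|+\|\Pi^\perp\psi_Q^e\|\,\|\Pi^\perp\psi_Q\|\le\frac{2\sqrt2}3 .$$
The queries must therefore change $P_t$ by $\Omega(1)$ in total.

**The change in one query.** Write the answer register in the Hadamard basis, so that the oracle is diagonal. On the equal pair, it multiplies a given coordinate by $g(X)$, where $g$ is a $\pm1$-valued $K$-step function of one line. On the unequal pair, it multiplies that coordinate by $g^e(X)$. Here $g^e=g$ for a query to $\mathbf A$, and $g^e(X)=g(X^e)$ for a query to $\mathbf B$.

Suppose that for all such $g$, and all scalar functions $\phi$,
$$\sum_e\|(\Gamma_eg-g^e\Gamma_e)\phi\|^2\le V\|\phi\|^2 . \tag{7}$$
If $\phi$ and $\phi^e$ are corresponding coordinates of $\psi_t$ and $\psi_t^e$, the query changes $\langle\phi^e,\Gamma_e\phi\rangle$ by $\langle g^e\phi^e,(\Gamma_eg-g^e\Gamma_e)\phi\rangle$. Sum over coordinates and over $e$, and apply the Cauchy–Schwarz inequality. This gives $|P_{t+1}-P_t|\le\sqrt V/m$, and so
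$$Q=\Omega\big(m/\sqrt V\big). \tag{8}$$

If every $\Gamma_e$ is the identity, then (7) holds with $V=4m$, so $Q=\Omega(\sqrt m)$. It remains to treat the case where $m$ is large and $K\le m^{1/16}$.

**Choice of the operators.** Let
$$f(d)=\max\Big\{0,\ 1-\frac4{\ln m}\ln\Big(1+\frac d{\sqrt m}\Big)\Big\},\qquad\eta=\frac4{\sqrt m\,\ln m}.$$
This function takes values in $[0,1]$, has $f(0)=1$, and satisfies:

- (a) $f(d)=0$ for $d\ge m^{3/4}$;
- (b) $|f(d+1)-f(d)|\le\eta$;
- (c) $|f(d)-f(d')|\le\frac4{\ln m}\big|\ln\frac{1+d}{1+d'}\big|$.

For $U\subseteq[m]^2$, let $G_i$ multiply the monomial $X_U$ by $f(|U\cap\text{row }i|)$. Let $H_j$ multiply it by $f(|U\cap\text{column }j|)$. We take $\Gamma_{(i,j)}=G_iH_j$. Property (c) will control the queried line. Property (b) is needed because a query to one row touches all $m$ columns.

We now verify (7) for $\|\phi\|=1$. By symmetry, assume that $g$ depends on row $i_0$. Define $\widetilde H_j$ like $H_j$, but ignoring the entry $(i_0,j)$. Then $\|\widetilde H_j\|\le1$, and $\|H_j-\widetilde H_j\|\le\eta$ by (b). Also, $\widetilde H_j$ commutes with multiplication by any function of row $i_0$.

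**Entries outside the queried row.** Let $e=(i,j)$ with $i\ne i_0$. Then $g^e=g$, and $G_i\widetilde H_j$ commutes with $g$. Thus $\|\Gamma_eg-g^e\Gamma_e\|\le2\eta$. Together these entries contribute at most $4\eta^2m^2=64m/\ln^2m$ to (7).

**Entries in the queried row.** Let $e=(i_0,j)$ and $G=G_{i_0}$. Up to an error of norm $2\eta$, the operator $\Gamma_eg-g^e\Gamma_e$ equals
$$\widetilde H_j\big([G,g]+(g-g^e)G\big).$$
By (c) and Lemma 4.5, $\|[G,g]\|=O(\log K/\log m)$. The errors and commutators for these $m$ entries thus contribute $O(m\log^2K/\log^2m)$.

By (a), $G\phi$ has degree at most $m^{3/4}$ in the variables of row $i_0$. Fix the other rows, apply Lemma 4.3, and average:
$$\sum_{j=1}^m\|(g-g^{(i_0,j)})G\phi\|^2\le4\,\mathbb E\big[s_g|G\phi|^2\big]\le16K\sqrt{m(m^{3/4}+1)}=O(m^{15/16}).$$

Altogether, (7) holds with $V=O(m\log^2K/\log^2m)$. By (8), $Q=\Omega(\sqrt m\log m/\log K)$. Since $m=\Theta(\sqrt N)$, this completes the proof of Theorem 1.4. ∎

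## 5 Conclusion

For two unknown binary matrices, answers with a constant number of levels cost a power of $N$ when the number of rounds is constant. They cost a factor $\Theta(\log N)$ when the number of rounds is unrestricted, for randomized and quantum algorithms alike. For quantum algorithms, zero tests with real vectors solve the problem as efficiently as arbitrary threshold queries. The upper and lower bounds of Theorem 1.2 still differ by a factor $O(r)$, which matters when $r$ grows slowly with $N$.

**Open problem:** For $r\le\log N$, does every randomized $r$-round algorithm for $\mathrm{Gap}(n,T)$ need $\Omega\big(rN^{1/2+1/(4r)}\big)$ threshold queries?

## Appendix A: Proof of Lemma 3.2

Let $y\in\{0,1\}^k$ be the entries to be read. By the Bernstein–Vazirani algorithm [BV97], it suffices to compute $(-1)^{\langle u,y\rangle}$ with certainty for any given $u\in\{0,1\}^k$. We then run this computation on a uniform superposition of all $u$, apply the sign, undo the computation, and apply a Hadamard transform.

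With $K$-IP, a $K$-ary search finds $\langle u,y\rangle\in\{0,\dots,k\}$ in $\lceil\log(k+1)/\log K\rceil$ queries. This proves the first part of the lemma.

With Dec-IP$_{\mathbb R}$, one query tests whether $y=0$. If not, a binary search over subsets finds an index $p$ with $y_p=1$ in $\lceil\log k\rceil$ queries. After that, one query tests any affine equation $\langle v,y\rangle=t$: subtract $t$ from coordinate $p$ of $v$.

Put $z_i=1-2u_iy_i$, and pad $z$ with ones to length $M$, the least power of two with $M\ge\max\{k,2\}$. Then $\prod_iz_i=(-1)^{\langle u,y\rangle}$, and every equation $\langle v,z\rangle=0$ is an affine equation in $y$. The following claim therefore completes the proof.

**Claim A.1.** *Let $M\ge2$ be a power of two and $z\in\{-1,1\}^M$. Then $\prod_iz_i$ can be computed with certainty from $4\log M$ quantum queries of the form "is $\langle v,z\rangle=0$?".*

*Proof.* We prepare a superposition of vectors $v\in\{-1,1\}^M$ orthogonal to $z$. Such a vector differs from $z$ in exactly $M/2$ places, so $\prod_iz_i=(-1)^{M/2}\prod_iv_i$.

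**An invariant subspace.** Use a register with basis $|U\rangle$ for $U\subseteq[M]$. Define orthonormal vectors
$$\xi_d=\binom Md^{-1/2}\sum_{|U|=d}z_U|U\rangle,\qquad0\le d\le M .$$
For an even number $s=2h\le M$, let $V_s$ be the set of vectors in $\{-1,0,1\}^M$ with exactly $s$ nonzero coordinates. For $|U|\le s$, put
$$E_s|U\rangle=\left(2^s\binom{M-|U|}{s-|U|}\right)^{-1/2}\sum_{v\in V_s}\Big(\prod_{i\in U}v_i\Big)|v\rangle .$$
These vectors are orthonormal, so $E_s$ is an isometry. It does not depend on $z$.

Let $\omega(v)=|\{i:v_iz_i=-1\}|$, and let $\kappa_d(\omega)$ be the coefficient of $t^d$ in $(1-t)^\omega(1+t)^{s-\omega}$. Then, for $d\le s$,
$$E_s\xi_d=\left(|V_s|\binom sd\right)^{-1/2}\sum_{v\in V_s}\kappa_d(\omega(v))\,|v\rangle .$$
The vectors whose amplitudes depend only on $\omega(v)$ form a space of dimension $s+1$. Hence $E_s\xi_0,\dots,E_s\xi_s$ is an orthonormal basis of that space.

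Note that $\langle v,z\rangle=0$ exactly when $\omega(v)=h$. Let $\Phi_h$ be the uniform superposition of these vectors $v\in V_s$, and let $\alpha_h=E_s^*\Phi_h$. This is a unit vector, and $E_s\alpha_h=\Phi_h$.

For $|\lambda|=1$, two queries multiply the amplitudes with $\langle v,z\rangle=0$ by $\lambda$. Conjugate this operation by $E_s$, and do nothing on the basis vectors with $|U|>s$. On the span of $\xi_0,\dots,\xi_M$, the result is
$$O_h(\lambda)=\mathrm{Id}+(\lambda-1)\,\alpha_h\alpha_h^* .$$

**Consecutive states overlap.** Let $c_j=4^{-j}\binom{2j}j$, which is decreasing in $j$. At $\omega=h$ the generating polynomial is $(1-t^2)^h$. Hence $\alpha_h$ has no component on $\xi_d$ for odd $d$, and
$$\langle\xi_{2j},\alpha_h\rangle=(-1)^j\binom hj\sqrt{c_h\Big/\binom{2h}{2j}}=(-1)^j\sqrt{c_jc_{h-j}},\qquad 0\le j\le h .$$
For $h<h'\le2h+1$ with $2h'\le M$, it follows that
$$\langle\alpha_h,\alpha_{h'}\rangle=\sum_{j=0}^hc_j\sqrt{c_{h-j}c_{h'-j}}\ \ge\ \sum_{j=0}^hc_jc_{h'-j}\ \ge\ \frac12 .$$
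The last step holds because the numbers $c_jc_{h'-j}$, for $0\le j\le h'$, are symmetric about $h'/2$ and sum to $\|\alpha_{h'}\|^2=1$.

**Moving along the chain.** We use the standard exact rotation with two phases [CK99, BHMT02]. Let $\gamma=\langle\alpha_h,\alpha_{h'}\rangle\ge1/2$. Choose $\lambda=e^{\mathrm i\theta}$ with $\cos\theta=1-1/(2\gamma^2)$. This choice does not depend on $z$, and it gives $(\lambda-1)^2\gamma^2=-\lambda$. Therefore
$$O_h(\lambda)\,O_{h'}(\lambda)\,\alpha_h=\big(\lambda+(\lambda-1)^2\gamma^2\big)\alpha_h+(\lambda-1)\gamma\,\alpha_{h'}=(\lambda-1)\gamma\,\alpha_{h'} .$$
So four queries turn $\alpha_h$ into $\alpha_{h'}$, up to a phase.

Start from the known state $\alpha_0=|\emptyset\rangle$ and pass through $h=1,2,4,\dots,M/2$. This takes $4\log M$ queries. Finally apply $E_M$ to obtain $\Phi_{M/2}$, which is the required superposition. ∎
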